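# Learning Fokker–Planck Equations for All Time from Short Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy input-output pairs are needed to learn the Green's function of a Fokker–Planck equation well enough to use it for arbitrarily long times. The equation is posed on the $d$-dimensional unit torus with known diffusivity $\alpha$, where $1/\alpha$ is a large integer. The unknown drift is time independent, measurable and bounded by one, so the relaxation time can be exponential in $1/\alpha$. Each sample is a smooth Gaussian initial condition with a noisy record of the solution up to time $\alpha$. The loss is the largest $L^1$ error over all times $t\ge\alpha$ and all initial probability densities bounded by $\alpha^{-d}$. For fixed $d$ and worst-case noise of bounded mean square, we prove that the minimax risk from $n$ samples is $\min\{1,\alpha^{-3d/2-1}n^{-1/2}\}$ up to powers of $\log(1/\alpha)$. A convex least squares estimator attains it. In contrast, every estimator that is affine in the outputs, including kernel regression with any fixed kernel and penalty, needs exponentially many samples.

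**Keywords:** Green's functions, Fokker–Planck equation, operator learning, metastability, minimax rates

## 1. Introduction

A surrogate model of an evolving system is trained on short records and is often wanted for long predictions. The events of greatest interest, such as the passage of a molecule between conformations, may be far too slow to appear in the data. In this paper we ask whether a learned solution operator can nevertheless be trusted at all later times, and how much data this takes.

Our driving example is the Fokker–Planck equation
$$\partial_tu=\alpha\Delta u-\nabla\cdot(bu)\tag{1}$$
with an unknown drift $b(x)$ and small diffusivity $\alpha$. Stepaniants (2023) learned its Green's function for a double-well potential by regression in a reproducing kernel Hilbert space (RKHS). His oracle inequality gives the rate $n^{-r/(r+1)}$ for the excess squared prediction error, where $r$ measures eigenvalue decay. It concerns the training time window and the training input distribution.

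Other guarantees for operator learning also concern the operator that generated the data. Boullé et al. (2022) treat parabolic Green's functions on a finite time interval. Rates for noisy data appear in de Hoop et al. (2023) and Chen and Sanz-Alonso (2026a,b). To pass to long times, one can iterate a learned time step and apply perturbation theory for Markov chains (Mitrophanov, 2005; Rudolf et al., 2024). The standard bounds multiply the one-step error by the mixing time. For (1), that factor can be exponential in $1/\alpha$.

The closest earlier work shows that this factor is sometimes avoidable for finite chains. O'Cinneide (1993) and Thiede et al. (2015) bound the sensitivity of stationary distributions without reference to mixing. Cheng and Weare (2024) show that exit times and committors can be estimated from short trajectories with polynomial relative asymptotic variance, under locality assumptions similar to ours. Our problem involves the law at every time, a continuous state space, finite samples, and a drift that can only be estimated in a weak norm.

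We work on the torus in fixed dimension, with the data and loss of Section 2, and prove three results.

1. From records of duration $\alpha$, accuracy $\eta$ at all times $t\ge\alpha$ is achieved with $\alpha^{-(3d+2)}\eta^{-2}$ samples, up to logarithms. The drift need only be time independent, measurable and bounded by one.
2. For records of this duration, small $\eta$ and worst-case noise, no estimator does better, up to logarithms.
3. Estimators that are affine in the outputs need exponentially many samples, already for double-well potentials and even from exponentially long records.

Section 2 describes the model and estimator. Section 3 gives the error analysis, and Section 4 gives the two examples behind the lower bounds. The longer proofs are in the appendices.

### 1.1 Motivating Example

Take $b=-\nabla V$, where $V$ has two wells separated by a barrier of height one. Crossings take a time of about $e^{1/\alpha}$ and are invisible in the data. Suppose a learned time step is exact, except that it moves a fraction $\eta$ of the mass in the first well directly into the second. Its training error is of order $\eta$. Unless $\eta$ is exponentially small, its prediction after $1/\eta$ steps is wrong.

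This failure needs a long jump, which a diffusion does not make. If the learned step is also local, its errors can influence the crossing only through the short moves that make up a crossing. We show that such errors are amplified only polynomially, however long the model is run.

### 1.2 Definitions and Notation

We measure length and time in units of $\alpha$ and assume that $R=1/\alpha\ge3$ is an integer. The domain becomes $D=\mathbb R^d/R\mathbb Z^d$, of volume $N=R^d$, and (1) becomes $\partial_tu=L_b^*u$, where
$$L_b=\Delta+b\cdot\nabla,\qquad L_b^*u=\Delta u-\nabla\cdot(bu).$$
Let $\mathcal B$ be the set of measurable fields $b$ on $D$ with $|b|\le1$. The solution with initial condition $f$ is
$$u_b[f](y,t)=\int_D G_b(x,y,t)f(x)\,dx .$$

We divide $D$ into $N$ unit cubes, called *cells*. The cell containing $x$ is $Q_x$. The union of $Q$ and the cells touching it is $Q^*$. We write $|Q-Q'|$ for the least number of steps between touching cells that lead from $Q$ to $Q'$.

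For a kernel $P$ we write $Pf(x)=\int P(x,y)f(y)\,dy$ and $\rho P(y)=\int\rho(x)P(x,y)\,dx$. Constants $c,C>0$ may depend on $d$ and on the fixed parameters $\sigma,(\mu_k),\kappa$ below. They never depend on $R$, $n$, $b$ or the time horizon.

We use two classical facts. The first is the energy estimate
$$\sup_{t\le1}\|u_b[f](\cdot,t)\|_{L^2}^2+\int_0^1\|\nabla u_b[f]\|_{L^2}^2\,dt\le C\|f\|_{L^2}^2 .\tag{2}$$
The second is that on $\mathbb R^d$, for $|b|\le1$ and $t\le2$ (Aronson, 1968),
$$c\,t^{-d/2}e^{-C|x-y|^2/t}\le G_b(x,y,t)\le Ct^{-d/2}e^{-c|x-y|^2/t}.\tag{3}$$
The Green's function on $D$ is obtained by periodization.

## 2. Model and Estimator

We observe $n\ge3$ independent copies $(F_i,U_i)$ of the pair
$$F\in L^2(D),\qquad U=u_b[F]+\varepsilon\in L^2(D\times[0,T]),$$
where $b\in\mathcal B$. Except in Section 4.2 we take $T=1$. Let $\{\phi_k\}_{k\in\mathbb Z^d}$ be the real trigonometric basis: $\phi_0=1$, and $\phi_k,\phi_{-k}$ are $\sqrt2$ times the cosine and sine of $2\pi k\cdot x/R$.

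**Assumption 1.** The input is $F=\sum_k\sqrt{\mu_k}\,\xi_k\phi_k$ with independent standard Gaussian $\xi_k$. The numbers $\mu_k\ge0$ do not depend on $R$, are positive for $|k|\le1$, and satisfy $\sum_k(1+|k|)\sqrt{\mu_k}<\infty$.

This includes periodized squared exponential inputs whose lengthscale is a fixed fraction of the domain.

**Assumption 2.** The noise is centered, independent of $F$, and satisfies $\mathbb E\|\varepsilon\|_{L^2}^2\le\sigma^2N$ for a fixed $\sigma>0$. We call such noise *admissible*.

Both assumptions are in force throughout. Our loss is
$$\mathcal L(G,G')=\sup_{t\ge1}\ \sup_\rho\ \big\|\rho\,G(\cdot,\cdot,t)-\rho\,G'(\cdot,\cdot,t)\big\|_{L^1(D)},$$
where $\rho$ ranges over probability densities bounded by one. It covers initial conditions concentrated in a single cell, every metastable time scale, and the stationary limit.

The estimator uses only the $2d+1$ modes with $|k|\le1$. With $a_{ik}=\langle F_i,\phi_k\rangle/N$, we first regress
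$$\widehat u_k=\sum_ia_{ik}U_i\Big/\sum_ia_{ik}^2 .$$
Fix a smooth probability density $\chi_0$ with compact support in $(0,1)$. Set $\chi(t)=\beta^{-2}\chi_0(t/\beta^2)$, where $\beta=\beta(d)$ is a small constant chosen in Appendix A. Define
$$m_k=\int\chi(t)\,u_b[\phi_k]\,dt,\qquad g_k=-\int\chi'(t)\,u_b[\phi_k]\,dt,$$
so that $L_b^*m_k=g_k$. Define $\widehat m_k,\widehat g_k$ in the same way from $\widehat u_k$. Our estimator is $\widehat G=G_{\widehat b}$, where
$$\widehat b=\operatorname*{argmin}_{v\in\mathcal B}\ \sum_{|k|\le1}\big\|L_v^*\widehat m_k-\widehat g_k\big\|_{H^{-2}}^2+\frac1n\|v\|_{L^2}^2 .\tag{4}$$
The objective is strongly convex and $\mathcal B$ is closed and convex, so the minimizer is unique. Fitting an equation in weak form is an established idea (Messenger and Bortz, 2021). Our contribution is the guarantee.

**Lemma 1.** *For $b'\in\mathcal B$ let $\delta(b')=\max_{|k|\le1}\|\nabla\cdot((b-b')m_k)\|_{H^{-2}}$. Then $\mathbb E\,\delta(\widehat b)^2\le CN/n$.*

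*Proof.* Write $U_i=a_{ik}u_b[\phi_k]+Z_i$. The term $Z_i$ is centered and independent of $a_{ik}$, and $\mathbb E\|Z_i\|^2\le CN$ by (2). Hence
$$\mathbb E\|\widehat u_k-u_b[\phi_k]\|_{L^2}^2=\frac{\mathbb E\|Z_1\|^2}{\mu_k(n-2)}\le \frac{CN}n .$$
Removing the hats turns the $k$th residual in (4) into $\nabla\cdot((b-v)m_k)$. It changes that residual by at most $C\|\widehat u_k-u_b[\phi_k]\|_{L^2}$ in $H^{-2}$, uniformly over $v\in\mathcal B$. The claim follows by comparing the objective at $\widehat b$ and at $b$. ∎

## 3. Error Analysis

We first show that $\delta$ controls one time step, and then that one time step controls all of them. The link is a class of local kernels and a weak distance between them.

For $0<\kappa<1$, let $\mathcal K_\kappa$ be the convex set of kernels with $P1=1$ and
$$\kappa\,\mathbf 1_{\{|Q_x-Q_y|\le1\}}\le P(x,y)\le\kappa^{-1}e^{-\kappa|Q_x-Q_y|^2}.$$
By (3), there is $\kappa=\kappa(d)$ such that $G_b(\cdot,\cdot,\tau)\in\mathcal K_\kappa$ for all $b\in\mathcal B$ and $\tau\in[1,2]$. For two kernels define
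$$e(Q,Q')=\sup_{|\rho|\le\mathbf 1_Q,\ |f|\le\mathbf 1_{Q'}}\int\rho\,(P-P')f,\qquad \operatorname{err}(P,P')=\sum_{Q,Q'}(4/\kappa)^{|Q-Q'|}e(Q,Q').$$

### 3.1 Error After One Step

The quantity $\delta$ controls no $L^p$ norm of $b-b'$. Nevertheless the Green's function depends on it in a Lipschitz way. This is why we obtain a parametric rate over a nonparametric class.

**Proposition 2.** *For $b,b'\in\mathcal B$ and $\tau\in[1,2]$,*
$$\operatorname{err}\big(G_b(\cdot,\cdot,\tau),G_{b'}(\cdot,\cdot,\tau)\big)\le CR\sqrt N\,\delta(b').$$

The proof is in Appendix A.

### 3.2 Error After Many Steps

**Proposition 3.** *For $P,P'\in\mathcal K_\kappa$ and every probability density $\rho\le1$,*
$$\sup_{k\ge1}\|\rho P^k-\rho P'^k\|_{L^1}\le C\sqrt{N\log N}\ \operatorname{err}(P,P').$$

The proof is in Appendix B. The proposition also shows how to extend any one-step estimator, such as an RKHS estimator, to all times. One projects it onto the local Markov kernels before iterating.

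**Corollary 4.** *Let $P\in\mathcal K_\kappa$ and $\|\widetilde P-P\|_{L^2(D\times D)}\le\eta\sqrt N$, where $0<\eta\le\frac12$. Let $\widehat P$ be the $L^2$ projection of $\widetilde P$ onto $\mathcal K_\kappa$. For every probability density $\rho\le1$,*
$$\sup_{k\ge1}\|\rho\widehat P^k-\rho P^k\|_{L^1}\le CN^{3/2}\sqrt{\log N}\ \eta\,e^{C\sqrt{\log(1/\eta)}}.$$

*Proof.* The projection does not increase the distance to $P$. Put $r_0=\sqrt{\log(1/\eta)/\kappa}$. Bound the terms of $\operatorname{err}(\widehat P,P)$ with $|Q-Q'|\le r_0$ by Cauchy–Schwarz, and the others by the upper bound defining $\mathcal K_\kappa$. Each group contributes at most $CN\eta e^{Cr_0}$. ∎

Aronson's bounds also hold for $\partial_tu=\nabla\cdot(a\nabla u-bu)$ with bounded, measurable, uniformly elliptic $a(x)$. Corollary 4 therefore covers these equations, with $\kappa$ depending on the ellipticity constants.

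### 3.3 Minimax Rate

**Theorem 5 (Minimax Rate).** *Let $T=1$ and let Assumptions 1 and 2 hold.*

*(i) For every $b\in\mathcal B$ and every admissible noise, the estimator (4) satisfies*
$$\mathbb E\,\mathcal L(\widehat G,G_b)\le C\min\Big\{1,\ \frac{R^{3d/2+1}\sqrt{\log R}}{\sqrt n}\Big\}.$$

*(ii) If $R\ge C$, then for every estimator $\widetilde G$ there are $b\in\mathcal B$ and an admissible Gaussian noise with*
$$\mathbb E\,\mathcal L(\widetilde G,G_b)\ge c\min\Big\{1,\ \frac{R^{3d/2+1}}{\sqrt n\,(\log R)^{(3d-2)/2}}\Big\}.$$

*Proof of (i).* Write $t\ge1$ as $k\tau$ with $k=\lfloor t\rfloor$ and $\tau\in[1,2]$. The semigroup property and Propositions 2 and 3 give
$$\mathcal L(\widehat G,G_b)\le CRN\sqrt{\log N}\,\delta(\widehat b).$$
Now apply Lemma 1, and note that this loss never exceeds 2. ∎

Part (i) also holds for $T>1$, by discarding later observations. Part (ii) is proved in Section 4.1.

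## 4. Examples

Both lower bounds hide a small signal in the noise. For a bounded linear map $E:L^2(D)\to L^2(D\times[0,T])$, set
$$\|E\|_\mu=N^{-1/2}\sum_k\sqrt{\mu_k}\,\|E\phi_k\|_{L^2}.$$

**Lemma 6.** *If $n\|E\|_\mu^2\le\sigma^2$, there is an admissible Gaussian noise for which adding $EF_i$ to each $U_i$ changes the law of the data by at most $\frac12$ in total variation.*

*Proof.* Let $w_k=\sqrt{\mu_k}\|E\phi_k\|$ and $\sigma_k^2=\sigma^2Nw_k/\sum_jw_j$. Take
$$\varepsilon=\sum_{k:\,w_k>0}\sigma_k\xi_k'\,E\phi_k/\|E\phi_k\|$$
with independent standard Gaussian $\xi'_k$. Adding $EF$ shifts $\xi_k'$ by $w_k\xi_k/\sigma_k$. The relative entropy is therefore at most $\frac n2\sum_k w_k^2/\sigma_k^2=n\|E\|_\mu^2/(2\sigma^2)\le\frac12$. Apply Pinsker's inequality. ∎

For two laws at distance at most $\frac12$, the triangle inequality gives Le Cam's bound (Tsybakov, 2009). For any estimator $\widetilde G$ and any kernels $G,G'$,
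$$\mathbb E\,\mathcal L(\widetilde G,G)+\mathbb E'\,\mathcal L(\widetilde G,G')\ge\tfrac12\mathcal L(G,G').\tag{5}$$

### 4.1 A Stochastic Clock

Our hardest example drives particles around a thin closed tube that winds through the torus. Half of the tube holds about $N$ wells, ignoring logarithms. Since their escape times add, the particle keeps its phase for about $N$ revolutions.

The other half is one long flat barrier, which accounts for a fraction $N^{-1/2}$ of the period. Tilting it with slope $\lambda$ changes its crossing time by a fraction $\lambda N$. The clock therefore slips half a turn when $\lambda\approx N^{-3/2}$. Meanwhile the observed solutions change only by $\lambda/R$.

**Proposition 7.** *For $R\ge C$ there are $\lambda_*\le CN^{-3/2}(\log R)^{(3d-2)/2}$ and drifts $b_\lambda\in\mathcal B$, $0\le\lambda\le\lambda_*$, such that*
$$\mathcal L(G_{b_0},G_{b_{\lambda_*}})\ge\tfrac12,\qquad \|u_{b_\lambda}-u_{b_{\lambda'}}\|_\mu\le C|\lambda-\lambda'|/R\quad\text{for }T=1.$$

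The construction is in Appendix C.

*Proof of Theorem 5(ii).* Divide $[0,\lambda_*]$ into $j=\lceil C\lambda_*\sqrt n/R\rceil$ equal intervals. By the triangle inequality, the Green's functions at the endpoints of some interval are at distance at least $1/(2j)$. For large $C$, Lemma 6 applies to the difference of their solution operators. By (5), one of the two risks is at least $1/(8j)$. ∎

### 4.2 Double Wells and Kernel Estimators

Call an estimator *affine* if, for fixed $F_1,\dots,F_n$, it is an affine function of $(U_1,\dots,U_n)$. The estimator of Stepaniants (2023) is affine for any reproducing kernel on $D\times D\times[0,\infty)$, provided the kernel and penalty are chosen without looking at the outputs. The kernel may encode linear constraints such as symmetry or causality.

**Theorem 8.** *Let $R\ge C$, $n\le e^{R/16}$ and $1\le T\le e^{R/16}$. There are four gradient drifts in $\mathcal B$ and an admissible Gaussian noise such that every affine estimator has risk at least $10^{-3}$ for one of them.*

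The argument is a relative of the convex hull bound for linear estimators (Donoho and Johnstone, 1998). Changes to two wells act almost additively on the data, but not on the equilibrium.

*Proof.* Let $r(x)\le R/4$ be the distance from $x_1$ to $\{0,R/2\}$. For $i,j\in\{0,1\}$, let $V_{ij}=\max(r,i)$ on the half of $D$ nearest to $x_1=0$, and $V_{ij}=\max(r,2j)$ on the other half. Let $G_{ij}$ be the Green's function for the drift $-\nabla V_{ij}$. Put $G^\circ=G_{01}+G_{10}-G_{00}$, and let $E$ have kernel $G^\circ-G_{11}$.

*The map $E$ is small.* Consider the same signed combination of the four path laws up to time $T$. On paths avoiding the first slab of $\{r\le2\}$, the laws do not depend on $i$, so the combination vanishes. It likewise vanishes on paths avoiding the second slab.

A path visiting both slabs must reach $r=R/4$ after it first enters $\{r\le2\}$. In each half of $D$, all four generators satisfy $L\cosh r\le\cosh2$. By optional stopping, such paths have probability at most $CTe^{-R/4}$.

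Thus at each time $t\le T$ we have $\|E\phi_k\|_{L^1}\le CNTe^{-R/4}$. Also $\|E\phi_k\|_{L^\infty}\le CN$, by (3) and the semigroup property. Hence $\|E\|_\mu^2\le CNT^2e^{-R/4}$, and Lemma 6 applies.

*The kernels $G^\circ$ and $G_{11}$ are far apart.* As $t\to\infty$, solutions converge to the density proportional to $e^{-V_{ij}}$. As $R\to\infty$, its mass in the first half tends to $z_i/(z_i+z_j')$, where $z_0=z_0'=1$, $z_1=2/e$ and $z_1'=3/e^2$. The alternating sum of these four numbers has absolute value $0.0092\ldots$. So $\mathcal L(G^\circ,G_{11})\ge0.009$ for large $R$.

*Conclusion.* Suppose all four risks are at most $\eta$. Generate the four data sets with the same inputs and noise, and set $U^\circ=U_{01}+U_{10}-U_{00}=U_{11}+EF$. An affine estimator applied to $U^\circ$ has expected distance at most $3\eta$ from $G^\circ$. Then (5) gives $4\eta\ge0.0045$. ∎

## 5. Conclusion

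For Fokker–Planck equations with bounded time-independent drift, short noisy records determine the evolution at all later times at a polynomial cost, which we identified up to logarithms. The estimator must be nonlinear in the outputs to achieve this.

Theorem 5 assumes periodic boundaries, known diffusivity, fixed dimension and data that are not discretized. Its lower bound uses the window $T=1$, a worst-case noise covariance and drifts that are not gradients. We have not determined the sharp power of $R$ for longer windows or for gradient drifts.

## Appendix A. Results for One Step

Fix $p=2d+2$ and write $[w]_Q=\|w\|_{W^{2,p}(Q)}$. We use two standard consequences of the interior Calderón–Zygmund estimates (Gilbarg and Trudinger, 2001, Chapter 9).

- If $\Delta m=g+\nabla\cdot h$, then $\|m\|_{W^{1,p}(Q)}\le C\sup_{Q^*}(|m|+|g|+|h|)$.
- If $w\in W^{1,p}(Q^*)$ solves $\Delta w+\widetilde b\cdot\nabla w=g$ and $\|\widetilde b\|_{L^p(Q^*)}\le C$, then $[w]_Q\le C(\|w\|_{L^p(Q^*)}+\|g\|_{L^p(Q^*)})$.

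For the second, $\Delta w\in L^{p/2}$ first gives $w\in C^1$. The drift term is then absorbed by interpolation, since $p>d$.

**Ratios of solutions.** A solution of $L_b^*m=g$ may have only one derivative, but a ratio of solutions has two. Ratios are also used for coefficient recovery by Bal and Uhlmann (2013). Suppose $m_0\ge\frac12$ and $|m_0|+|g_0|\le C$, which we verify below. If $m$ and $L_b^*m$ are bounded, the product rule shows that $w=m/m_0$ satisfies
$$\Delta w+\widetilde b\cdot\nabla w=\frac{L_b^*m-wg_0}{m_0},\qquad \widetilde b=\frac{2\nabla m_0}{m_0}-b.\tag{6}$$
The two interior estimates give
$$[m/m_0]_Q\le C\sup_{Q^*}(|m|+|L_b^*m|).\tag{7}$$

**A duality estimate.** For vector fields define
$$\|J\|_*=\|J\|_{H^{-2}}+\|\nabla\cdot J\|_{H^{-2}},\qquad \|Z\|_\#=\|Z\|_{H^1}+\|\operatorname{curl}Z\|_{H^1},$$
where $\operatorname{curl}Z=(\partial_iZ_j-\partial_jZ_i)_{i,j}$. Then
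$$\Big|\int J\cdot Z\Big|\le C\|J\|_*\|Z\|_\# .\tag{8}$$
Indeed, frequencies $|\xi|\le1$ are controlled by $\|J\|_{H^{-2}}\|Z\|_{L^2}$. For $|\xi|>1$, splitting the Fourier coefficients into parts parallel and orthogonal to $\xi$ bounds their product by
$$\frac{|\xi\cdot\widehat J|}{|\xi|^2}\,|\xi||\widehat Z|+\frac{|\widehat J|}{|\xi|^2}\,|\xi||\xi\wedge\widehat Z|.$$
Cauchy–Schwarz gives (8).

Since $\operatorname{curl}(w\nabla v)=\nabla w\wedge\nabla v$, the Hölder and Sobolev inequalities give, for the norm restricted to a cell,
$$\|w\nabla v\|_{\#,Q}\le C\|w\|_{H^2(Q)}[v]_Q .\tag{9}$$

*Proof of Proposition 2.* Let $J=m_0(b-b')$ and $\delta=\delta(b')$.

**1. We show that $\|J\|_*\le CR\delta$.** Take $1/\beta$ to be an integer, and measure length in units of $\beta$ and time in units of $\beta^2$. Both sides of the claim change by factors bounded in terms of $\beta$. So in this step we may assume $|b|\le\beta$, $R\ge1/\beta$ and $\chi=\chi_0$. The constants in this step do not depend on $\beta$.

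Lift all functions to $\mathbb R^d$. Duhamel's formula and (3) give, for $t\le1$,
$$|G_b-G_0|\le C\beta\,t^{-d/2}e^{-c|x-y|^2/t}.\tag{10}$$
Hence $|m_0-1|+|g_0|\le C\beta$, which verifies the hypothesis of (6) for small $\beta$. Since $\Delta(m_0-1)=g_0+\nabla\cdot(bm_0)$, we also have $\|\widetilde b\|_{L^p(Q)}\le C\beta$ on every cell.

Write $m[f]=\int\chi\,u_b[f]\,dt$ and $g[f]=-\int\chi'u_b[f]\,dt$, with a superscript $0$ when the drift is zero. Fix a coordinate $j$ and let $\psi=e^{2\pi ix_j/R}$. Then $m^0[\psi]=\gamma\psi$ with $\gamma\in[\frac12,1]$. Put $Y=m[\psi]/m_0$ and $v=Y-\gamma\psi$.

Fix $x_0\in Q$ and let $f=\psi-\psi(x_0)$, so that $|f(x)|\le2\pi|x-x_0|/R$. Then $v=w-w^0$, where $w=m[f]/m_0$ and $w^0=m^0[f]$. On $Q^*$, using (10),
$$|w^0|+|\nabla w^0|+|g^0[f]|\le C/R,\qquad |m[f]-m^0[f]|+|g[f]-g^0[f]|\le C\beta/R .$$
Thus $|v|\le C\beta/R$ on $Q^*$. By (6),
$$\Delta v+\widetilde b\cdot\nabla v=\frac{g[f]-wg_0}{m_0}-g^0[f]-\widetilde b\cdot\nabla w^0,$$
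and the right side has $L^p(Q^*)$ norm at most $C\beta/R$. Therefore $[v]_Q\le C\beta/R$ on every cell. In particular, multiplication by $Y$ is bounded on $H^2$.

For $\varphi\in H^2$,
$$\gamma\int\varphi\,J\cdot\nabla\psi=\int J\cdot\nabla(\varphi Y)-\int YJ\cdot\nabla\varphi-\int J\cdot\varphi\nabla v .$$
Here $YJ=m[\psi](b-b')$, and $\psi$ is a combination of modes with $|k|=1$. So the first two terms are at most $C\delta\|\varphi\|_{H^2}$. By (8) and (9), the last is at most $C\beta R^{-1}\|J\|_*\|\varphi\|_{H^2}$.

Now $J\cdot\nabla\psi=2\pi i\psi J_j/R$, and multiplication by $\psi^{-1}$ is bounded on $H^2$. Summing over $j$ gives
$$\|J\|_*\le CR\delta+C\beta\|J\|_* .$$
We fix $\beta$ so that $C\beta\le\frac12$ and return to the original units.

**2. We show that $\operatorname{err}\le C\sqrt N\|J\|_*$.** Let $a=\log(8/\kappa)$, and let $\mathcal S$ be the sector $|\arg(z-z_0)|\le3\pi/4$, where $z_0$ is a large constant. For $z\in\mathcal S$, the convolution kernel $k_z$ of $(z-\Delta)^{-1}$ on $\mathbb R^d$ satisfies, by scaling and exponential decay,
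$$\int e^{a|x|}|k_z|\le C/|z|,\qquad\int e^{a|x|}|\nabla k_z|\le C/|z|^{1/2}.$$

Take $|\rho|\le\mathbf 1_Q$ and $|f|\le\mathbf 1_{Q'}$. The functions $\rho_z=(z-L_b^*)^{-1}\rho$ and $f_z=(z-L_{b'})^{-1}f$ solve
$$\rho_z=k_z*\big(\rho-\nabla\cdot(b\rho_z)\big),\qquad f_z=k_z*(f+b'\cdot\nabla f_z).$$
For large $z_0$, their Neumann series converge in exponentially weighted sup norms. So on any cell $S$,
$$|z\rho_z|+|L_b^*\rho_z|\le Ce^{-a|S-Q|},\qquad |zf_z|+|L_{b'}f_z|\le Ce^{-a|S-Q'|}.$$
By (7) and the interior estimates, $[\rho_z/m_0]_S$ and $[f_z]_S$ obey the same respective bounds.

Let $P,P'$ be the two kernels at time $\tau$. The contour formula for analytic semigroups and the resolvent identity give
$$\int\rho\,(P-P')f=\int J\cdot Z_{QQ'},\qquad Z_{QQ'}=\frac1{2\pi i}\int_{\partial\mathcal S}e^{z\tau}\,\frac{\rho_z}{m_0}\nabla f_z\,dz .$$
By (9), $\|Z_{QQ'}\|_{\#,S}\le Ce^{-a|S-Q|-a|S-Q'|}$.

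Choose $\rho,f$ separately for each pair of cells, and set $Z=\sum_{Q,Q'}(4/\kappa)^{|Q-Q'|}Z_{QQ'}$. By the choice of $a$, we have $\|Z\|_{\#,S}\le C$ on every cell. Hence $\|Z\|_\#\le C\sqrt N$. Apply (8) and take the supremum over the choices. ∎

## Appendix B. Results for Many Steps

Let $P\in\mathcal K_\kappa$ act on bounded measurable complex functions. In this appendix $\|\cdot\|$ denotes the sup norm and its operator norm, and $\mathsf R_z=(I-zP)^{-1}$.

The first lemma limits how long $P$ can oscillate. It adapts the invariant polygon argument of Dmitriev and Dynkin (1946) for eigenvalues of stochastic matrices.

**Lemma 9.** *For $0<|\theta|\le\pi$, the operator $\mathsf R_{e^{i\theta}}$ exists and has norm at most $CN/|\theta|$.*

*Proof.* Spectral points on the unit circle lie on the boundary of the spectrum, so they are approximate eigenvalues. By complex conjugation, it therefore suffices to show that
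$$\gamma:=\|Pu-e^{i\omega}u\|\ge c\,\omega/N\qquad\text{when }\|u\|=1,\ 0<\omega\le\pi.$$
Let $u_Q$ be the average of $u$ over $Q$.

*Case $\omega>1/(4N)$.* Given $\eta>0$, rotate $u$ so that $u(x)\ge1-\eta$ at some point $x\in Q$. For $l=1,2$ we have $P^l(x,\cdot)\ge\kappa^2\mathbf 1_Q$. Applying $P^l$ to the nonnegative function $1-\operatorname{Re}(e^{-il\omega}u)$ gives
$$|u_Q-e^{il\omega}|^2\le2\big(1-\operatorname{Re}(e^{-il\omega}u_Q)\big)\le2\kappa^{-2}(\eta+2\gamma).$$
Comparing $l=1$ with $l=2$ and letting $\eta\to0$ yields $\gamma\ge c\omega^2\ge c\omega/(4N)$.

*Case $\omega\le1/(4N)$.* Define the support functions
$$h(\vartheta)=\sup_x\operatorname{Re}(e^{-i\vartheta}u(x)),\qquad \widetilde h(\vartheta)=\max_Q\operatorname{Re}(e^{-i\vartheta}u_Q)\le h(\vartheta).$$
Since $P(x,\cdot)\ge\kappa\mathbf 1_{Q_x}$,
$$h(\vartheta-\omega)\le h(\vartheta)-\kappa\big(h-\widetilde h\big)(\vartheta)+\gamma .$$
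Integrating over the circle gives $\|h-\widetilde h\|_{L^1}\le C\gamma$. The function $h(\cdot-\omega)-h$ has mean zero and is at most $\gamma$, so its $L^1$ norm is also at most $C\gamma$.

Choose an integer $l$ with $a=l\omega\in[\frac1{4N},\frac1{2N}]$. Then
$$\|\widetilde h(\cdot+a)+\widetilde h(\cdot-a)-2\widetilde h\|_{L^1}\le Cl\gamma .$$
The function $\widetilde h$ is the support function of a polygon with at most $N$ vertices. It is therefore a sinusoid between at most $N$ breakpoints. Outside a set $X$ of measure at most $2Na\le1$, the second difference above equals $-2(1-\cos a)\widetilde h$. Hence $\int_{X^c}|h|\le Cl\gamma/a^2$.

Since $\|u\|=1$, we have $h\ge\frac12$ on an arc of length $2\pi/3$. So the integral is at least $\frac12$, and $\gamma\ge ca^2/l\ge c\omega/(4N)$. ∎

Call a real kernel $\Pi$ *local of order $r$* if $\Pi1=0$ and
$$|\Pi(x,y)|\le(P^rs)(x)\,\nu(y)$$
for some function $s\ge0$ and probability density $\nu$ with $s(x)\nu(y)\le\frac12P(x,y)$. The next lemma uses the splitting construction of Nummelin (1978).

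**Lemma 10.** *Let $\Pi$ be local of order $r$. Fix $x$ and $\|f\|\le1$, and put $\Phi(z)=\mathsf R_z\Pi\mathsf R_zf(x)$. Then*

*(a) $|\Phi(z)|\le C2^r/(1-z)$ for $0<z<1$;*

*(b) $\int_{-\Omega}^{\Omega}|\Phi(e^{-1/k+i\theta})|\,d\theta\le C2^r\sqrt{\Omega k}$ for $k\ge1$ and $0<\Omega\le\pi$.*

*Proof.* Let $H=P-s\otimes\nu\ge P/2$ and $H_z=(I-zH)^{-1}$ for $|z|<1$. Since $s=1-H1$, we have $\sum_jH^js\le1$. Define a random time $\tau\in\{1,2,\dots,\infty\}$ by $\mathbb P_y(\tau=j)=H^{j-1}s(y)$ for finite $j$. Put
$$\psi_z(y)=\mathbb E_yz^\tau=zH_zs(y),\qquad g(z)=\mathbb E_\nu z^\tau .$$
The resolvent identity gives
$$\mathsf R_z=H_z+\psi_z\otimes\nu\mathsf R_z,\qquad \nu\mathsf R_z=\frac{\nu H_z}{1-g(z)}.\tag{11}$$
If $|v|\le P^rs$, then $|v|\le2^rH^rs$ and so $|H_zv|\le2^r$. By (11), $|\mathsf R_zv|\le3\cdot2^r/|1-g(z)|$.

Applying (11) to the right-hand factor of $\Phi$ gives
$$\Phi(z)=\mathsf R_z\Pi H_zf(x)+\mathsf R_z\Pi\psi_z(x)\cdot\nu\mathsf R_zf .$$
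Call the first term $\Phi_1(z)$. Its $l$th Taylor coefficient is bounded by
$$\sum_{i+j=l}P^{i+r}s(x)\,\nu H^j1\le(P^{l+r+1}-H^{l+r+1})1(x)\le1,$$
by telescoping. The Taylor coefficients of $\Phi_2(z)=\nu\mathsf R_zf$ are also bounded by one.

Since $\Pi1=0$, we have $|\Pi\psi_z|\le(P^rs)\,\mathbb E_\nu|1-z^\tau|$. Therefore
$$|\Phi|\le|\Phi_1|+3\cdot2^rM|\Phi_2|,\qquad M(z)=\frac{\mathbb E_\nu|1-z^\tau|}{|1-g(z)|}.$$
For $0<z<1$ we have $M=1$, which proves (a).

On the circle $z=e^{-1/k+i\theta}$, Parseval's identity bounds the $L^2(d\theta)$ norms of $\Phi_1$ and $\Phi_2$ by $C\sqrt k$. By Cauchy–Schwarz, (b) follows once we show $\int_{-\Omega}^\Omega M^2\,d\theta\le C\Omega$.

Let $q=\mathbb P_\nu(\tau>1/\Omega)$. Since $|1-w|^2\le2\operatorname{Re}(1-w)$ on the unit disc,
$$I:=\mathbb E_\nu\big[|1-z^\tau|;\ \tau>1/\Omega\big]\le\sqrt{2q\operatorname{Re}(1-g(z))}.$$
For fixed $|\theta|\le\Omega$, the numbers $1-z^\tau$ with $\tau\le1/\Omega$ lie in a single quadrant. So their contribution to $\mathbb E_\nu|1-z^\tau|$ is at most $\sqrt2\,(|1-g(z)|+I)$. Hence
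$$M^2\le C+Cq\operatorname{Re}\frac1{1-g(z)}.$$

The function $\operatorname{Re}\,(1-g)^{-1}$ is positive and harmonic in the unit disc. The Poisson kernel at the point $e^{-\Omega}$ is at least $c/\Omega$ for $|\theta|\le\Omega$. Consequently
$$\int_{-\Omega}^\Omega\operatorname{Re}\frac1{1-g(z)}\,d\theta\le\frac{C\Omega}{1-g(e^{-1/k-\Omega})}.$$
The last denominator is at least $(1-e^{-1})q$, which completes the proof. ∎

**Lemma 11.** *If $\Pi$ is local of order $r$, then for all $k\ge0$,*
$$\Big\|\sum_{i+j=k}P^i\Pi P^j\Big\|\le C2^r\sqrt{N\log N}.$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, put $\Psi(\theta)=\Phi(e^{-1/k+i\theta})$. We must bound the $k$th Taylor coefficient of $\Phi$, which is
$$\frac e{2\pi}\int_{-\pi}^\pi\Psi(\theta)e^{-ik\theta}\,d\theta .$$
Let $m=\lceil\log N\rceil$ and $\Omega=KNm/k$, where $K$ is a large constant. If $\Omega\ge1$, Lemma 10(b) on the whole circle gives the bound $C2^r\sqrt k$, which suffices. So assume $\Omega<1$.

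The integral is unchanged if $\Psi$ is replaced by the finite difference
$$\Psi_m(\theta)=2^{-m}\sum_{j=0}^m(-1)^j\binom mj\Psi(\theta+j\pi/k).$$
Since $m\pi/k\le\Omega$, Lemma 10(b) gives
$$\int_{|\theta|\le\Omega}|\Psi_m|\le\int_{|\theta|\le2\Omega}|\Psi|\le C2^r\sqrt{KNm}.$$

Now let $\Omega\le|\theta|\le\pi$. By Lemma 9 and a Neumann series, $\mathsf R_z$ is holomorphic on the disc $|z-e^{i\theta}|\le c|\theta|/N$, with norm at most $CN/|\theta|$. Put $z_1=1-|\theta|/4$. Then
$$\mathsf R_z=\big(I+(z-z_1)P\mathsf R_z\big)\mathsf R_{z_1},$$
where the two factors commute and the first has norm at most $CN$. Lemma 10(a) therefore gives $|\Phi|\le C2^rN^2/|\theta|$ on this disc.

For large $K$, we have $m\pi/k\ll|\theta|/N$. Cauchy's estimate for the $m$th derivative of $\Psi$ then gives
$$|\Psi_m(\theta)|\le\Big(\frac{CNm}{k|\theta|}\Big)^m\frac{C2^rN^2}{|\theta|}\le\Big(\frac{\Omega}{e^2|\theta|}\Big)^m\frac{C2^rN^2}{|\theta|}.$$
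The integral of this bound over $|\theta|\ge\Omega$ is at most $C2^rN^2e^{-2m}\le C2^r$. ∎

*Proof of Proposition 3.* Let $\Pi=P'-P$. The segment from $P$ to $P'$ lies in $\mathcal K_\kappa$. Differentiating along it, we see that it suffices to bound
$$\Big\|\sum_{i+j=k-1}\rho\,\bar P^i\,\Pi\,\bar P^j\Big\|_{L^1}\qquad\text{for each }\bar P\in\mathcal K_\kappa .$$
The terms with $i=0$ or $j=0$ are at most $C\operatorname{err}(P,P')$, because $\rho\bar P^i\le\kappa^{-1}$. The remaining terms form a sum as in Lemma 11, with the kernel $\Gamma=\bar P\Pi\bar P$.

We have $\Gamma1=0$. For cells $S,S'$,
$$\gamma_{SS'}:=\sup_{S\times S'}|\Gamma|\le\kappa^{-2}\sum_{Q,Q'}e(Q,Q')\,e^{-\kappa|S-Q|^2-\kappa|Q'-S'|^2}.$$
Consequently
$$\sum_{S,S'}(4/\kappa)^{|S-S'|}\gamma_{SS'}\le C\operatorname{err}(P,P').\tag{12}$$

For each pair, choose touching cells $S=S_0,\dots,S_r=S'$ with $r=|S-S'|$. Write $\Gamma(x,S')=\int_{S'}\Gamma(x,y)\,dy$. Consider the $r+1$ kernels
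$$\mathbf 1_S(x)\mathbf 1_{S'}(y)\big(\Gamma(x,y)-\Gamma(x,S')\big),\qquad \mathbf 1_S(x)\,\Gamma(x,S')\big(\mathbf 1_{S_l}-\mathbf 1_{S_{l-1}}\big)(y),\quad 1\le l\le r.$$
Their sum over all pairs is $\Gamma$, because $\Gamma1=0$. Each annihilates constants, is bounded by $2\gamma_{SS'}$, and is supported in $S\times S_l^*$ for some $l$.

Take $s=\frac\kappa2\mathbf 1_{S_l}$ and let $\nu$ be uniform on $S_l^*$. Then $s\otimes\nu\le\bar P/2$, and $\bar P^rs\ge\kappa^{r+1}/2$ on $S$. So each kernel is $C\gamma_{SS'}\kappa^{-r}$ times a local kernel of order $r$. Since $(r+1)2^r\le4^r$, Lemma 11 and (12) complete the proof. ∎

## Appendix C. Construction of the Clock

We prove Proposition 7. The chain of wells imitates an Erlang distribution (Aldous and Shepp, 1987). The formulas in Step 2 are those used for tilted periodic potentials by Reimann et al. (2001).

**1. The tube.** Let $q=\lfloor R/(K\log R)\rfloor$, where $K=K(d)$ is large. Put
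$$\xi=R(1,q,\dots,q^{d-1}),\qquad \ell=|\xi|\asymp N/(\log R)^{d-1},\qquad W=R/(4q)\ge\tfrac K4\log R.$$
A vector $x\in R\mathbb Z^d$ outside $\mathbb Z\xi$ has $|x_{j+1}-qx_j|\ge R$ for some $j$. Its distance from the line $\mathbb R\xi$ is therefore at least $R/(2q)$. Hence
$$(s,y)\mapsto s\,\xi/\ell+y,\qquad s\in\mathbb R/\ell\mathbb Z,\quad y\perp\xi,\quad|y|<W,$$
is injective into $D$ and locally isometric. When $d=1$ there is no variable $y$.

**2. Motion along the tube.** Set
$$h=2\log\ell,\qquad M=\lfloor\ell/(16h)\rfloor,\qquad H=\sqrt Me^h,\qquad h_0=\log(H/\ell)\in[h/2,h].$$
Let $V$ be continuous and piecewise linear on $\mathbb R$, with $\ell$-periodic derivative taking the values $0,\pm\frac12$. One period consists of $M$ ordinary teeth and one special tooth.

- An ordinary tooth rises by $h$ and then falls by $3h$.
- The special tooth rises by $h_0$, stays flat, and then falls by $3h$. Its plateau takes up the remaining length, which is at least $\ell/3$.

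Let $0\le\zeta\le1$ be $\ell$-periodic and supported in the middle half of the plateau, with $|\zeta'|\le C/\ell$ and $\int_0^\ell\zeta\ge c\ell$. For $0\le\lambda\le1/\ell$, put $V_\lambda'=V'+\lambda\zeta$. Let $X_t$ be the diffusion with generator $\partial_s^2-V'_\lambda\partial_s$ and semigroup $P_t^\lambda$. Define the periodic functions
$$A_\lambda(s)=e^{V_\lambda(s)}\int_{-\infty}^se^{-V_\lambda},\qquad B_\lambda(s)=e^{-V_\lambda(s)}\int_s^\infty e^{V_\lambda}.$$
They have the same integral $\mathcal T_\lambda$ over a period. Moreover,
$$A_\lambda'-V_\lambda'A_\lambda=1,\qquad B_\lambda'+V_\lambda'B_\lambda=-1.$$
So $\pi_\lambda=B_\lambda/\mathcal T_\lambda$ is the stationary density on the circle. With $\Theta_\lambda(s)=\int_0^sA_\lambda$, the process $\Theta_\lambda(X_t)-t$ is a martingale with quadratic variation $2\int_0^tA_\lambda(X_r)^2dr$.

Consider a tooth starting at $s_0$, and put $v=V_\lambda-V_\lambda(s_0)$. Successive minima of $V_\lambda$ decrease by at least $2h-1$, and $e^h=\ell^2$. Summing geometric series gives
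$$\int_{-\infty}^{s_0}e^{-v}\asymp1,\qquad\int_{s_0}^\infty e^v\le CI,$$
where $I=e^h$ for an ordinary tooth and $I=H$ for the special one. We obtain the following bounds.

- On the rise, $A_\lambda\asymp e^v$ and $B_\lambda\le CIe^{-v}$.
- On the plateau, $A_\lambda\asymp e^{h_0}$ and $B_\lambda\le C\ell$.
- On the fall, at depth $r\in[0,3h]$ below the top, $A_\lambda\le C(1+e^{h-r})$ and $B_\lambda\le C(1+He^{r-3h})$.

Each tooth thus contributes at most $CI^2$ to $\int A_\lambda^2B_\lambda$. Summing over the teeth,
$$\mathcal T_\lambda\asymp\sqrt M\,H,\qquad\int_0^\ell A_\lambda^2B_\lambda\le CH^2,\qquad\pi_\lambda\le C/\sqrt M.\tag{13}$$

**3. The phase slips.** The function $V_\lambda-V_0$ is nondecreasing and gains at most $\lambda\ell$ per period. Summing the defining integrals period by period shows that $A_\lambda/A_0$ and $B_\lambda/B_0$ lie in $[1,1+C\lambda\ell]$.

On the last quarter of the plateau, the contribution of the preceding well to $A_\lambda$ is multiplied by at least $e^{c\lambda\ell}$. Therefore
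$$\mathcal T_\lambda-\mathcal T_0\ge c\lambda\ell^2e^{h_0}=c\lambda\ell H .$$

Put $\omega_\lambda=2\pi/\mathcal T_\lambda$ and $f_\lambda=e^{i\omega_\lambda\Theta_\lambda}$. Then $f_\lambda$ is periodic and $|f_\lambda-f_0|\le C\lambda\ell$. For a large constant $K'$, choose
$$\lambda_*=\frac{K'}{\ell\sqrt M},\qquad t_*=\frac\pi{\omega_0-\omega_{\lambda_*}}.$$
This $\lambda_*$ has the size claimed in the proposition. Also $1\le t_*\le CM^{3/2}H/K'\le C\ell^4$.

For $\lambda\in\{0,\lambda_*\}$, the martingale of Step 2 and (13) give
$$\big\|P^\lambda_{t_*}f_\lambda-e^{i\omega_\lambda t_*}f_\lambda\big\|^2_{L^2(\pi_\lambda)}\le2t_*\omega_\lambda^2\int A_\lambda^2\pi_\lambda\le C/K'.$$
Since $\pi_{\lambda_*}\asymp\pi_0$ and $e^{i\omega_{\lambda_*}t_*}=-e^{i\omega_0t_*}$,
$$\big\|(P^0_{t_*}-P_{t_*}^{\lambda_*})f_0-2e^{i\omega_0t_*}f_0\big\|_{L^2(\pi_0)}\le C/\sqrt{K'}+CK'/\sqrt M\le\tfrac1{10}$$
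once $K'$, and then $R$, are large.

Some quarter of the unit circle contains $f_0$ with $\pi_0$-probability at least $\frac14$. Let $\rho_1$ be $\pi_0$ conditioned on this event. Then $\rho_1\le4\pi_0\le1$ and $|\int\rho_1f_0|\ge1/\sqrt2$. It follows that
$$\|\rho_1P^0_{t_*}-\rho_1P^{\lambda_*}_{t_*}\|_{L^1}\ge1.\tag{14}$$

**4. The drifts.** In the tube let
$$b_\lambda=-\big(V'(s)+\lambda\zeta(s)\mathbf 1_{\{|y|<W/2\}}\big)\frac\xi\ell-\frac y{2|y|},$$
and let $b_\lambda=0$ outside. Then $b_\lambda\in\mathcal B$. Start from $\rho_1$ times the uniform density on a centered unit cube in $y$. Until $|y|$ reaches $W/2$, the coordinate $s$ follows the diffusion of Step 2.

The generator applied to $\exp(\frac14\sqrt{1+|y|^2})$ is bounded above by $C$. So the probability of reaching $|y|=W/2$ by time $t_*$ is at most $Ct_*e^{-W/8}$, which is below $\frac18$ for large $K$ and $R$. Together with (14), this gives $\mathcal L(G_{b_0},G_{b_{\lambda_*}})\ge\frac12$.

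**5. The data.** Let $u=u_{b_\lambda}[\phi_k]$ and $\Sigma=\operatorname{supp}\zeta\times\{|y|\le W/2\}$. The difference $u-u_{b_{\lambda'}}[\phi_k]$ solves the equation with drift $b_{\lambda'}$, zero initial condition and source $(\lambda-\lambda')\mathbf 1_\Sigma\,\partial_s(\zeta u)$. By (2), Duhamel's formula and $\ell\ge R$, its norm in $L^2(D\times[0,1])$ is at most
$$C|\lambda-\lambda'|\Big(\sqrt N/R+\sup_{t\le1}\|\partial_su\|_{L^2(\Sigma)}\Big).\tag{15}$$

Let $\varphi=(e^{-\operatorname{dist}(\cdot,\Sigma)}-e^{-W/4})_+$, so that $|\nabla\varphi|\le\varphi+e^{-W/4}$. Its support lies inside the tube and over the plateau, where $|\partial_sb_\lambda|\le C/\ell$. There $w=\partial_su$ solves
$$\partial_tw=\Delta w-\nabla\cdot(b_\lambda w+u\,\partial_sb_\lambda).$$
Testing with $\varphi^2w$, which is justified by difference quotients in $s$, gives
$$\frac d{dt}\|\varphi w\|_{L^2}^2\le C\|\varphi w\|_{L^2}^2+Ce^{-W/2}\|\nabla u\|_{L^2}^2+C\ell^{-2}\|u\|_{L^2}^2 .$$
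We have $\|\nabla\phi_k\|_{L^2}\le C|k|\sqrt N/R$ and $e^{-W/4}\le1/R$. Grönwall's inequality and (2) then bound (15) by $C|\lambda-\lambda'|(1+|k|)\sqrt N/R$. Summing over $k$ with Assumption 1 proves the second claim of Proposition 7. ∎
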